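\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[PARTIAL VERSUS COMPLETE NULL-CONTROLLABILITY]{\textbf{PARTIAL VERSUS COMPLETE NULL-CONTROLLABILITY OF COUPLED HEAT EQUATIONS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study heat equations with a common diffusion coefficient, coupled by bounded time-independent terms of order zero, in any dimension. For two equations and one distributed control we prove, with no further assumption on the coefficients, that if the indirectly controlled component is null-controllable, then so is the whole system, after an arbitrarily small enlargement of the time and of the control region. The proof rests on a local fact: when the coupling vanishes on a set of positive measure, but not almost everywhere, the driven component can vanish at a given instant only if the driving one does. For systems of any size with generic smooth coefficients, a boundary control that annihilates a linear output annihilates every component that feeds it.
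\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS(MOS) Subject Classification}: 93B05, 35K40, 35B60

\section{Introduction and problem statement}

A system with several components often has to be brought to zero in only some of them. In a reaction--diffusion model, for instance, one may wish to eliminate one species and be indifferent to the others. One expects this weaker objective to be attainable when complete null-controllability fails, or to be attainable sooner. We show that for heat equations with space-dependent couplings the expectation is wrong in several basic situations.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^2$ boundary. Let $\omega\subset\Omega$ and $\Gamma\subset\partial\Omega$ be nonempty and (relatively) open. Consider a system of $n$ equations with distributed control,
\begin{equation}\label{dist}
Y_t=\Delta Y+A(x)Y+1_\omega Bu,\qquad Y|_{\partial\Omega}=0,\qquad Y(0)=Y^0,
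\end{equation}
or with boundary control,
\begin{equation}\label{bdry}
Y_t=\Delta Y+A(x)Y,\qquad Y|_{\partial\Omega}=1_\Gamma Bu,\qquad Y(0)=Y^0 .
\end{equation}
The output is $PY$. The matrices $B$ and $P$ are constant and the controls are square integrable. In (\ref{dist}) we take $Y^0\in L^2(\Omega)^n$. In (\ref{bdry}) we take $Y^0\in H^{-1}(\Omega)^n$, and the solution, defined by transposition, lies in $L^2((0,T)\times\Omega)^n\cap C([0,T];H^{-1}(\Omega)^n)$.

\begin{definition}
The system is completely null-controllable on $[0,T]$ if every $Y^0$ admits a control for which $Y(T)=0$.
\end{definition}

\begin{definition}
The system is partially null-controllable on $[0,T]$ if every $Y^0$ admits a control for which $PY(T)=0$. When $PY$ is a component of $Y$, we also call this component null-controllable.
\end{definition}

Ammar Khodja, Chouly and Duprez \cite{ACD} characterized partial null-controllability of (\ref{dist}) for constant $A$ by a rank condition, which is weaker than Kalman's. For variable coefficients they considered, on an interval, the system
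\begin{equation}\label{tri}
y_t=\Delta y+\alpha(x)z+1_\omega u,\qquad z_t=\Delta z .
\end{equation}
They proved that $y$ is null-controllable if the cosine coefficients of $\alpha$ decay at a sufficiently fast exponential rate, and they found particular trigonometric series $\alpha$ for which it is not. Shklyar \cite{Sh} treated abstract triangular systems with a scalar control by the moment method. His criterion assumes the convergence of a series that depends on the coupling, and his examples with two heat equations have constant couplings.

Complete null-controllability of two equations by one distributed control holds if the coupling has a strict sign on an open part of $\omega$ \cite{GT}. If it is supported away from $\omega$, or if the control acts on the boundary, a positive or infinite minimal time may occur \cite{ABGT,BM}.

Our goal is to decide whether such obstructions disappear when only part of the state has to vanish. Call a function \emph{localized} in an open set $V$ if the subsets of $V$ where it is zero and where it is nonzero both have positive measure. The results are as follows.

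\begin{enumerate}
\item Let $n=2$ and let the control in (\ref{dist}) enter the first equation. If the second component is null-controllable on $[0,T]$, then for every $\varepsilon>0$ the system is completely null-controllable on $[0,T+\varepsilon]$ from the $\varepsilon$-neighborhood of $\omega$. This holds for all bounded $A$ (Theorem \ref{Tmain}).
\item If $\alpha$ is localized in a connected component of $\Omega\setminus\overline\omega$, then in (\ref{tri}) no initial state with $z(0)\ne0$ can be steered to $y(T)=0$ (Theorem \ref{Tdirect}).
\item In (\ref{bdry}) with $n=2$ and a localized coupling, the controls that annihilate the driven component are exactly those that annihilate the whole state (Corollary \ref{Cb}). This gives the minimal time of partial null-controllability for a class of cascades with a scalar control (Example 1).
\item For any $n$, any pattern of couplings and generic smooth $A$, partial null-controllability of (\ref{bdry}) is equivalent to complete null-controllability of the subsystem that feeds the output (Theorem \ref{Tgen}).
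\end{enumerate}

The first three results come from Theorem \ref{Tloc}, a unique continuation property from one component at one instant. If the coupling term is read as a source, this is a uniqueness statement of the type introduced by Bukhgeim and Klibanov \cite{BK}. Their method needs the time-dependent factor of the source to be nonzero at the instant of observation. So does the final-time result \cite{IY1}; see also \cite{CK} for data at a single time. Finitely many simple zeros of the initial value are admitted in a one-dimensional problem in \cite{IY2}. In our problem the factor is produced by an unknown control, so nothing can be assumed about its zeros, and most of the work consists in crossing them.

Two assumptions are in force everywhere except in the last example:

(I) all equations have the same diffusion coefficient;

(II) the matrix $A$ is real, bounded, measurable and independent of time.

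\section{Coupled parabolic systems}

Let $V\subset\R^d$ be open and connected. A \emph{local solution} in $V$ is a distributional solution of $Y_t=\Delta Y+AY$ in $(0,T)\times V$ that is square integrable on $(0,T)\times K$ for each compact $K\subset V$. No initial or boundary conditions are imposed. Write
\[
Y=\begin{pmatrix}y\\ z\end{pmatrix}\in\R^p\times\R^{n-p},\qquad
A=\begin{pmatrix}A_{11}&A_{12}\\ Q&A_{22}\end{pmatrix}.
\]
We shall require that, for some $\kappa>0$ and almost every $x$,
\begin{equation}\label{H}
|Q(x)e|\ge\kappa\,|Q(x)|\,|e|\qquad\text{for all }e\in\R^p .
\end{equation}
This is automatic if $p=1$. It also holds if $Q$ is a scalar function times a constant injective matrix.

\begin{theorem}\label{Tloc}
Let $Q$ be localized in $V$ and satisfy (\ref{H}). If a local solution has $z(T)=0$ in $V$, then $y(T)=0$ in $V$.
\end{theorem}

The proof is given in Sections 3 and 4. The present section collects the tools.

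We write $X=(s,x)$ and $\Xi=(s,\xi)$ for points of $\R^{1+d}$, identify $x$ with $(0,x)$, and put $\Delta_X=\partial_s^2+\Delta$. Balls of $\R^{1+d}$ are denoted by $\BB_r(X)$, and $\BB_r=\BB_r(0)$. We often use that a bounded family of functions with bounded Laplacians is relatively compact in $C^1_{loc}$.

\subsection{Elliptic extension of the terminal state}

The idea of the first lemma goes back to Landis and Oleinik \cite{LO} and Lin \cite{Lin}.

\begin{lemma}\label{Lext}
For a local solution, the derivatives $Y^{(k)}=\partial_t^kY(T)$ exist, and
\[
U(s,x)=\sum_{k\ge0}\frac{(-1)^ks^{2k}}{(2k)!}\,Y^{(k)}(x)
\]
converges in a neighborhood of $V$ in $\R^{1+d}$. The function $U$ and all its $s$-derivatives belong to $C^1\cap H^2_{loc}$ and solve
\begin{equation}\label{ell}
\Delta_XU+AU=0 .
\end{equation}
If $Y(T)\not\equiv0$, then $U$ does not vanish to infinite order at any point of $V$, and $Y(T)$ does not vanish on any nonempty open subset of $V$.
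\end{lemma}

\begin{proof}
Let $\mathcal C_r=(T-r^2,T)\times\{|x-x_0|<r\}$, with $x_0\in V$ and $r$ small. The local energy estimates give
\[
\|\partial_tY\|_{L^2(\mathcal C_{r-h})}\le Ch^{-2}\|Y\|_{L^2(\mathcal C_r)},\qquad 0<h<r .
\]
By (II), $\partial_tY$ is again a solution. Iterating $k$ times with $h=r/(2k)$ we get $\|\partial_t^kY\|_{L^2(\mathcal C_{r/2})}\le C^{k+1}(2k)!$. By the Sobolev inequality in $t$, a bound of the same form holds for $Y^{(k)}$ in $L^2(|x-x_0|<r/2)$. So the series converges in this space for small $|s|$.

The relations $Y^{(k+1)}=(\Delta+A)Y^{(k)}$ give (\ref{ell}). This equation can be differentiated in $s$, and the regularity follows from interior elliptic estimates.

Solutions of $|\Delta_XU|\le C|U|$ have the strong unique continuation property \cite{Ar}. Hence a zero of infinite order forces $Y(T)\equiv0$. Finally, if $Y(T)$ vanishes on an open set, then so do all $Y^{(k)}$, and $U$ vanishes over that set.
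\end{proof}

The next lemma is a uniform version of Bers' expansion \cite{Be}; compare \cite{CF,Han}.

\begin{lemma}\label{Lexp}
Let $Y(T)\not\equiv0$. For each $x\in V$ there is a nonzero homogeneous harmonic polynomial $H_x$, even in $s$ and of some degree $m=m(x)\ge0$, such that for small $\Xi$
\begin{equation}\label{exp}
\bigl|\partial_s^j\bigl(U(x+\Xi)-H_x(\Xi)\bigr)\bigr|\le C|\Xi|^{m+1-j},\qquad j=0,1,2 .
\end{equation}
For a fixed value of $m$, this estimate and a bound for $H_x$ hold locally uniformly in $x$. The function $m(x)$ is upper semicontinuous, the trace $h_x=H_x(0,\cdot)$ is nonzero, and the zeros of $Y(T)$ form a null set.
\end{lemma}

\begin{proof}
We use the following fact \cite{CF}. If $|v|\le M$ and $|\Delta_Xv|\le M|\Xi|^k$ in a ball about the origin, where $k\ge0$ is an integer, then $|v-\Pi|\le CM|\Xi|^{k+3/2}$ for a harmonic polynomial $\Pi$ of degree at most $k+1$.

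Suppose that $|U(x+\Xi)|\le C|\Xi|^k$, as is true for $k=0$. By (\ref{ell}) the fact applies, and $\Pi$ has no terms of degree less than $k$. Hence $U(x+\Xi)$ equals the part of $\Pi$ of degree $k$, up to $O(|\Xi|^{k+1})$. If this part is nonzero, call it $H_x$. Otherwise repeat the argument with $k+1$. By Lemma \ref{Lext} the process stops.

The constants at each step are locally uniform in $x$. In particular the sets $\{m\ge k\}$ are closed. For $j=1,2$, apply the interior gradient estimate to the remainder $U(x+\cdot)-H_x$ and then to its $s$-derivative. Their Laplacians are $-AU$ and $-A\partial_sU$.

A harmonic function that is even in $s$ is determined by its trace on $s=0$, so $h_x\ne0$. At a density point of the zero set of $Y(T)$, (\ref{exp}) would give $h_x=0$. That set is therefore null.
\end{proof}

\subsection{Propagation of smallness}

The Bukhgeim--Klibanov argument will be used in the following form.

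\begin{lemma}\label{Lcar}
There is $\theta\in(0,1)$, depending only on $d$, with the following property. Let $v\in C^1\cap H^2_{loc}$ in $\BB_5$ vanish to infinite order at the origin. Let $|v|+|\nabla v|\le K$, $0\le\eta\le K$, and
\begin{equation}\label{nonloc}
|\Delta_Xv(s,x)|\le M\bigl(|v(s,x)|+|v(0,x)|\bigr)+\eta\,1_{\{|X|\ge1/2\}} .
\end{equation}
Then $\sup_{\BB_3}|v|\le C_M\,\eta^\theta K^{1-\theta}$.
\end{lemma}

\begin{proof}
For large $\tau\in\mathbb N+d/2$ and $w\in H^2$ compactly supported in $\R^{1+d}\setminus\{0\}$, we have the classical Carleman inequality
\[
\tau^2\int|X|^{-2\tau}|w|^2+\int|X|^{2-2\tau}|\nabla w|^2\le C\int|X|^{4-2\tau}|\Delta_Xw|^2 .
\]
To verify it, put $\beta=\tau-(d+1)/2$, expand $|X|^{-\beta}w$ in spherical harmonics, and take the Fourier transform in $\log|X|$. In degree $k$ the operator becomes multiplication by $(i\sigma+\beta-k)(i\sigma+\beta+k+d-1)$. Its modulus is at least $c(|\sigma|+\beta+k)$, because $\beta$ is a half-integer.

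Integrating $\partial_s(|X|^{1-2\tau}|w|^2)$ over $s>0$, we deduce
\begin{equation}\label{car}
\tau^2\int|X|^{-2\tau}|w|^2dX+\tau\int|x|^{1-2\tau}|w(0,x)|^2dx\le C\int|X|^{4-2\tau}|\Delta_Xw|^2dX .
\end{equation}
Let $\chi$ be a radial nonincreasing cutoff, equal to $1$ on $\BB_4$ and supported in $\BB_5$. By (\ref{nonloc}) and the gradient estimate, $\Delta_Xv$ and $\nabla v$ also vanish to infinite order at $0$. So (\ref{car}) applies to $w=\chi v$. For $\tau\ge3$,
\[
\int|X|^{4-2\tau}\chi(X)^2|v(0,x)|^2dX\le\pi\int|x|^{5-2\tau}|w(0,x)|^2dx .
\]
Hence both terms containing $M$ are absorbed by the left side of (\ref{car}) once $\tau\ge\tau_M$. The remaining terms give
\[
\|v\|_{L^2(\BB_3)}\le C\bigl(6^\tau\eta+(3/4)^\tau K\bigr).
\]
If $\eta=0$, let $\tau\to\infty$. Otherwise take the least admissible $\tau\ge\tau_M$ with $8^\tau\ge K/\eta$. This yields $\|v\|_{L^2(\BB_3)}\le C_M\eta^{\theta_0}K^{1-\theta_0}$, where $8^{\theta_0}=4/3$. Since $|v|+|\nabla v|\le K$, we have $\sup_{\BB_3}|v|^{d+3}\le CK^{d+1}\|v\|^2_{L^2(\BB_3)}$. The claim follows with $\theta=2\theta_0/(d+3)$.
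\end{proof}

\section{The case $y(T,x_0)\ne0$}

In this section and the next we assume the hypotheses of Theorem \ref{Tloc} together with $y(T)\not\equiv0$, and we derive a contradiction. Write
\[
\partial_s^2U=(\psi,\zeta)\in\R^p\times\R^{n-p}.
\]
The function $\zeta$ is even in $s$. From (\ref{ell}) and $z(T)=0$ we get
\begin{equation}\label{zeta}
\Delta_X\zeta+A_{22}\zeta=-Q\psi,\qquad \zeta(0,x)=-Q(x)\,y(T,x)\quad\text{a.e.}
\end{equation}
Let $G$ be the largest open subset of $V$ in which $Q=0$ a.e. In $G$ we have $z^{(k+1)}=(\Delta+A_{22})z^{(k)}$ and $z^{(0)}=0$. Therefore
\begin{equation}\label{zG}
\zeta(s,x)=0\qquad\text{for }x\in G .
\end{equation}

\begin{lemma}\label{Lnd}
If $y(T,x_0)\ne0$ and the set $\{Q=0\}$ has positive lower density at $x_0$, then $x_0\in G$.
\end{lemma}

\begin{proof}
By (\ref{H}) and (\ref{zeta}), near $x_0$ we have
\[
|Q(x)|\le C|\zeta(0,x)|,\qquad |\Delta_X\zeta(s,x)|\le C\bigl(|\zeta(s,x)|+|\zeta(0,x)|\bigr).
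\]
By Lemma \ref{Lcar} with $\eta=0$, applied after a dilation, it suffices to show that $\zeta$ vanishes to infinite order at $x_0$. Put $F(r)=\sup_{\BB_r(x_0)}|\zeta|$. We may assume $F>0$, and we show that $F(r)/F(2r)\to0$ as $r\to0$.

Suppose that $F(r_j)\ge cF(2r_j)$ with $r_j\to0$. A subsequence of $\zeta(x_0+r_j\,\cdot)/F(2r_j)$ converges in $C^1_{loc}(\BB_2)$ to a nonzero harmonic function, even in $s$. The sets $\{|\xi|<1:Q(x_0+r_j\xi)=0\}$ have measures bounded below, so their upper limit has positive measure. By (\ref{zeta}), the trace of the harmonic function vanishes a.e. on it. Being analytic, the trace is zero, and then so is the function. This is a contradiction.
\end{proof}

By Lemma \ref{Lexp}, the set $\{Q=0\}$ has a density point at which $y(T)\ne0$. So $G\ne\varnothing$. Also $G\ne V$, since $Q$ is localized. Hence
\[
\Sigma=V\cap\partial G\ne\varnothing .
\]
Moreover, \emph{$y(T)$ vanishes on $\Sigma$}. Indeed, suppose that $y(T,x)\ne0$ for some $x\in\Sigma$. Take $x'\in G$ very close to $x$, and a point $x''\in\Sigma$ nearest to $x'$. Then $y(T,x'')\ne0$, and $G$ contains a ball with $x''$ on its boundary. Lemma \ref{Lnd} gives $x''\in G$, which is impossible.

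\section{The case $y(T,x_0)=0$}

\subsection{A regular piece of $\Sigma$}

We compare the expansions at neighboring points, as in Han's study of singular sets \cite{Han}.

\begin{lemma}\label{Lgeo}
There are $x_0\in\Sigma$, an integer $m\ge1$ and a neighborhood of $x_0$ in which $\Sigma$ is a $C^{1,1}$ hypersurface, $G$ is one of its two sides, and
\begin{equation}\label{Hx}
H_x(s,\xi)=\bigl(e(x),0\bigr)\,\re\bigl(\nu(x)\cdot\xi+is\bigr)^m,\qquad x\in\Sigma .
\end{equation}
Here $\nu$ is the unit normal pointing away from $G$, and $e(x)\in\R^p$ satisfies $0<c\le|e(x)|\le C$.
\end{lemma}

\begin{proof}
Let $m\ge1$ be the minimum of $m(x)$ on $\Sigma$, attained at $x_0$. By upper semicontinuity, $m(x)=m$ on $\Sigma$ near $x_0$. All points below are taken in this part of $\Sigma$.

If $r=|x-x'|$, then (\ref{exp}) gives $|h_x(\xi)-h_{x'}(\xi+x-x')|\le Cr^{m+1}$ for $|\xi|\le r$. Taking the homogeneous parts of degrees $m$ and $m-1$, we obtain, in any norm on polynomials,
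\begin{equation}\label{hh}
\|h_x-h_{x'}\|\le C|x-x'|,\qquad \|(x-x')\cdot\nabla h_{x'}\|\le C|x-x'|^2 .
\end{equation}
Fix $x_1\in\Sigma$ and let $E=\{\xi:\xi\cdot\nabla h_{x_1}\equiv0\}$. This is a proper subspace of $\R^d$. If $O$ is a small ball about $x_1$, then (\ref{hh}) gives $\dist(x-x',E)\le\frac12|x-x'|$ for $x,x'\in\Sigma\cap O$. So $\Sigma\cap O$ lies in a Lipschitz graph over $E$, and in particular it is a null set.

Since $x_1\notin G$, the matrix $Q$ is nonzero on a subset of $O$ of positive measure. Hence $O$ meets $V\setminus\overline G$ as well as $G$, and $\Sigma$ disconnects $O$. A closed set of zero $(d-1)$-dimensional Hausdorff measure cannot disconnect a ball. Therefore $\dim E=d-1$, and
\[
h_{x_1}(\xi)=\bigl(e(x_1),0\bigr)\bigl(\nu(x_1)\cdot\xi\bigr)^m
\]
with a unit vector $\nu(x_1)\perp E$. The second block is zero because $z(T)=0$. This gives (\ref{Hx}), and the bounds on $e$ follow from (\ref{hh}).

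Now take $x_1=x_0$ and a small cylinder about $x_0$ adapted to the Lipschitz graph. The two sides of the graph are connected and do not meet $\Sigma$. So one of them lies in $G$ and the other in $V\setminus\overline G$. Consequently $\Sigma$ is the whole graph in the cylinder. The second inequality in (\ref{hh}) now reads $|\nu(x')\cdot(x-x')|\le C|x-x'|^2$. Thus the graph is of class $C^{1,1}$ with normal $\nu$, whose sign we are free to choose.
\end{proof}

From now on we work near this point $x_0$. Let $\rho(x)$ be the signed distance to $\Sigma$, negative in $G$. Put
\[
D(s,x)=\bigl(s^2+\rho(x)^2\bigr)^{1/2},\qquad f=D^{-m}|\zeta| .
\]
Thus $D$ is the distance to $\Sigma$ in $\R^{1+d}$. Applying (\ref{exp}) at the nearest point of $\Sigma$, we get $|y(T,x)|\ge c|\rho(x)|^m$. By (\ref{H}) and (\ref{zeta}),
\begin{equation}\label{Qf}
|Q(x)|\le Cf(0,x)\qquad\text{a.e.}
\end{equation}
For $x\in\Sigma$ and small $r$ we also have
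\begin{equation}\label{psi}
|\psi|+|\zeta|\le Cr^{m-2}\ \text{ in }\BB_{r}(x),\qquad
\zeta=0,\ Q=0\ \text{ in }\BB_{r/2}\bigl(x-r\nu(x)\bigr).
\end{equation}
The first statement follows from (\ref{exp}) if $m\ge2$ and is trivial if $m=1$. The second follows from (\ref{zG}) and Lemma \ref{Lgeo}.

\subsection{The model problem}

Rescaling (\ref{zeta}) at points of $\Sigma$ leads to the following problem, in which $\xi=(\xi',\rho)\in\R^{d-1}\times\R$.

\begin{lemma}\label{Lmod}
Let $m\ge1$. Let $v\in C^1(\R^{1+d})$ be even in $s$, and let $g\in L^\infty_{loc}(\R^d)$. Suppose that both have polynomial growth, that both vanish for $\rho<0$, and that
\[
\Delta_Xv=-g(\xi)\,\partial_s^2\re(\rho+is)^m\ \text{ in }\R^{1+d},\qquad v(0,\xi)=-\rho^mg(\xi).
\]
Then $v=0$.
\end{lemma}

\begin{proof}
The distribution $\partial_s^{m-1}v$ is harmonic and vanishes for $\rho<0$, so it is zero. This settles the case $m=1$. For $m\ge2$ put $l=\lfloor m/2\rfloor$ and $c_k=m!/(m-2k)!$. Then
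\[
v=\sum_{k=1}^l\frac{(-1)^ks^{2k-2}}{(2k-2)!}\,Z_k(\xi),
\]
where the $Z_k$ have polynomial growth and vanish for $\rho<0$. With $Z_{l+1}=0$, the equations become
\begin{equation}\label{Z}
Z_1=\rho^mg,\qquad \Delta Z_k=Z_{k+1}-c_k\rho^{m-2k}g,\quad 1\le k\le l .
\end{equation}

We first make $\Delta_{\xi'}$ a bounded operator. Fix $R>0$. Let $\mathcal E$ be the Hilbert space of functions of $\xi'$ whose Fourier transforms lie in $H^\ell(\R^{d-1})$ and are supported in the closed ball of radius $R$. If $\ell$ is large, $g$ and $Z_k$ are locally bounded functions of $\rho$ with values in $\mathcal E^*$. The operator $\Delta_{\xi'}$ is bounded on $\mathcal E$, and we denote its transpose by $\Lambda$. It suffices to prove that $Z_k=0$ in $\mathcal E^*$ for each $R$. (If $d=1$, omit this step and put $\Lambda=0$.)

Let $\mathcal Iw(\rho)=\int_0^\rho(\rho-\sigma)w(\sigma)\,d\sigma$, and let $\mu(\rho)$ be the essential supremum of $\|g\|$ on $(0,\rho)$. By (\ref{Z}),
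\[
Z_k=\mathcal I\bigl(Z_{k+1}-c_k\rho^{m-2k}g-\Lambda Z_k\bigr).
\]
Downward induction on $k$ gives $\|Z_k(\rho)\|\le C\rho^{m-2k+2}\mu(\rho)$ for small $\rho$. Successive substitution then gives
\begin{equation}\label{vol}
\rho^mg+\sum_{k=1}^lc_k\mathcal I^k(\rho^{m-2k}g)=\mathcal R,\qquad \|\mathcal R(\rho)\|\le C\rho^{m+2}\mu(\rho),
\end{equation}
where $\mathcal R=-\sum_k\mathcal I^k\Lambda Z_k$. After one integration, the left side becomes an integral of $g$ against the kernel
\[
\sum_{k=0}^l\binom m{2k}(\rho-\sigma)^{2k}\sigma^{m-2k}=\tfrac12\bigl(\rho^m+(2\sigma-\rho)^m\bigr).
\]
Put $g_1(\rho)=\int_0^\rho g$. Integration by parts yields
\begin{equation}\label{g1}
\rho^mg_1(\rho)-m\int_0^\rho(2\sigma-\rho)^{m-1}g_1(\sigma)\,d\sigma=\int_0^\rho\mathcal R .
\end{equation}
The decisive point is that the integral operator here is a contraction for every $m$. Indeed, by symmetry about $\sigma=\rho/2$,
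\begin{equation}\label{half}
m\int_0^\rho|2\sigma-\rho|^{m-1}\sigma\,d\sigma=\tfrac12\,\rho^{m+1}.
\end{equation}
Let $\lambda(\rho)=\sup_{0<\sigma\le\rho}\|g_1(\sigma)\|/\sigma$, which is at most $\mu(\rho)$. From (\ref{g1}) and (\ref{half}) we get $\lambda\le\frac12\lambda+C\rho^2\mu$, so $\lambda\le C\rho^2\mu$. Differentiation of (\ref{g1}) gives
\[
\rho^mg=\mathcal R-m(m-1)\int_0^\rho(2\sigma-\rho)^{m-2}g_1(\sigma)\,d\sigma .
\]
Hence $\mu\le C\rho^2\mu+C\lambda\le C\rho^2\mu$. So $g$ and all $Z_k$ vanish for small $\rho$.

For $\rho>0$, (\ref{Z}) is the linear system $Z_k''=Z_{k+1}-c_k\rho^{-2k}Z_1-\Lambda Z_k$, whose coefficients are locally bounded. By uniqueness for ordinary differential equations, $Z_k=0$ for all $\rho$.
\end{proof}

\subsection{Vanishing to infinite order on $\Sigma$}

Fix a ball $\BB$ centered at $x_0$, so small that all the preceding estimates hold in the concentric ball twenty times larger. Let $\delta(X)=\dist(X,\partial\BB)$ and
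\[
\Theta_N=\sup_{\BB\setminus\Sigma}\,f\,(\delta/D)^N,\qquad N=0,1,2,\dots
\]
We estimate these numbers by rescaling and applying Lemma \ref{Lmod}, following the general scheme of \cite{Si}.

\begin{lemma}\label{Lflat}
Every $\Theta_N$ is finite.
\end{lemma}

\begin{proof}
Let $N=0$. If $v$ vanishes in a ball of radius $1/2$ centered on the unit sphere, then
\[
\sup_{\BB_1}|v|\le2^{-m-1}\sup_{\BB_2}|v|+C\|\Delta_Xv\|_{L^\infty(\BB_2)} .
\]
Otherwise compactness would produce a nonzero harmonic function vanishing in a ball. By (\ref{zeta}) and (\ref{psi}), the quantity $a(r)=r^{-m}\sup_{\BB_r(x)}|\zeta|$ therefore satisfies $a(r)\le\frac12a(2r)+C$, uniformly in $x\in\Sigma$. So $a$ is bounded, and $\Theta_0<\infty$.

Suppose that $\Theta_N=\infty$ for some $N\ge1$. The suprema of $f\delta^N(D+1/j)^{-N}$ are finite and tend to infinity with $j$. Choose $X_j$ where at least half of the supremum is attained. Put $r_j=D(X_j)$ and $\mu_j=f(X_j)$, and let $x_j\in\Sigma$ be the point nearest to $X_j$. Since $f$ is bounded, $\delta(X_j)/r_j\to\infty$, and so $r_j\to0$.

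Fix $L\ge1$. For large $j$, in $\BB_{Lr_j}(x_j)$ we have $\delta\ge\delta(X_j)/2$ and $D+1/j\le L(r_j+1/j)$. Hence $f\le2(2L)^N\mu_j$ there. Define
\[
v_j(\Xi)=\frac{\zeta(x_j+r_j\Xi)}{\mu_jr_j^m},\qquad Q_j(\xi)=\frac{Q(x_j+r_j\xi)}{\mu_j}.
\]
In $\BB_L$ we then have $|v_j|\le CL^{N+m}$ and, by (\ref{Qf}), $|Q_j|\le CL^N$. Also $|v_j|=1$ at a point of the unit sphere. Equations (\ref{zeta}) become
\begin{align*}
\Delta_Xv_j+r_j^2A_{22}v_j&=-Q_j\,r_j^{2-m}\psi(x_j+r_j\Xi),\\
v_j(0,\xi)&=-Q_j\,r_j^{-m}y(T,x_j+r_j\xi).
\end{align*}
Along a subsequence, $v_j\to v\not\equiv0$ in $C^1_{loc}$, $Q_j\to Q_*$ locally weakly$^*$ in $L^\infty$, $e(x_j)\to e_*$ and $\nu(x_j)\to\nu_*$. By (\ref{exp}) and (\ref{Hx}), the factors following $Q_j$ converge locally uniformly to $e_*\partial_s^2\re(\nu_*\cdot\xi+is)^m$ and $e_*(\nu_*\cdot\xi)^m$.

The limits $v$ and $g=Q_*e_*$ have polynomial growth and vanish for $\nu_*\cdot\xi<0$. After a rotation, each component satisfies the hypotheses of Lemma \ref{Lmod}. So $v=0$, a contradiction.
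\end{proof}

\subsection{Proof of Theorem \ref{Tloc}}

It suffices to show that
\begin{equation}\label{goal}
\Theta_N\le2\cdot16^N\,\Theta_0\qquad\text{for all large }N .
\end{equation}
Indeed, letting $N\to\infty$ we then get $f=0$ wherever $\delta>16D$. By (\ref{Qf}), $Q=0$ a.e. near $x_0$, which contradicts $x_0\in\partial G$.

We may assume $\Theta_N>0$. By Lemma \ref{Lflat} there is $X\in\BB\setminus\Sigma$ such that
\[
\mu\,(\delta(X)/r)^N\ge\Theta_N/2,\qquad\text{where } r=D(X),\ \mu=f(X).
\]
If $\delta(X)<16r$, then (\ref{goal}) holds. Suppose that $\delta(X)\ge16r$, and let $x\in\Sigma$ be the point nearest to $X$. In $\BB_{7r}(x)$ we have $\delta\ge\delta(X)/2$, and therefore
\begin{equation}\label{fN}
f\le2\mu\,(2D/r)^N .
\end{equation}
Put $v(\Xi)=\zeta(x+r\Xi)/(\mu r^m)$ and $\widetilde Q(\xi)=Q(x+r\xi)/\mu$. The constants below do not depend on $N$ or $X$.

By (\ref{fN}) and (\ref{Qf}), $|v|+|\widetilde Q|\le C\,14^N$ in $\BB_7$. By (\ref{zeta}) and (\ref{psi}),
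\[
|\Delta_Xv|\le C\bigl(|v|+|\widetilde Q|\bigr)\qquad\text{in }\BB_7 .
\]
So $|v|+|\nabla v|\le C\,14^N$ in $\BB_6$.

Let $0<\varepsilon<1$. Use (\ref{Qf}) where $|\rho|\ge\varepsilon r$, and (\ref{Qf}) together with (\ref{fN}) where $|\rho|<\varepsilon r$. This gives
\[
|\widetilde Q(\xi)|\le C\varepsilon^{-m}|v(0,\xi)|+C(2\varepsilon)^N .
\]
By (\ref{psi}), $v$ and $\widetilde Q$ vanish in $\BB_{1/2}(-\nu(x))$. We can thus apply Lemma \ref{Lcar}, with the origin moved to $-\nu(x)$ and with
\[
M=C\varepsilon^{-m},\qquad \eta=C(2\varepsilon)^N,\qquad K=C\,14^N .
\]
The point $(X-x)/r$ lies in $\BB_3(-\nu(x))$, and $|v|=1$ there. Hence
\[
1\le C_\varepsilon\bigl((2\varepsilon)^\theta\,14^{1-\theta}\bigr)^N .
\]
The exponent $\theta$ does not depend on $\varepsilon$, so we can fix $\varepsilon$ with $(2\varepsilon)^\theta14^{1-\theta}\le1/2$. The last inequality then fails for large $N$. For such $N$ we must have $\delta(X)<16r$, and (\ref{goal}) follows. \qed

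\begin{remark}\label{Rc}
Let $y_t=\Delta y+ay$ and $z_t=\Delta z+az+qy$ be scalar equations. Replacing $z$ by $z-c(t-T)y$ changes $q$ into $q-c$ and does not change the terminal state. For such systems Theorem \ref{Tloc} therefore holds whenever $q-c$ is localized for some constant $c$. This covers all nonconstant step functions.
\end{remark}

\section{Partial controllability conditions}

\subsection{Two equations with a distributed control}

Consider, with homogeneous Dirichlet conditions and $a_{ij}\in L^\infty(\Omega)$,
\begin{equation}\label{two}
\begin{cases}
y_t=\Delta y+a_{11}y+a_{12}z+1_\omega u,\\
z_t=\Delta z+a_{21}y+a_{22}z .
\end{cases}
\end{equation}
Its trajectories are local solutions in each connected component of $\Omega\setminus\overline\omega$. Put $\omega_\varepsilon=\{x\in\Omega:\dist(x,\omega)<\varepsilon\}$. We use two known results.

(a) A scalar heat equation with a bounded potential is null-controllable in any time from any nonempty open set \cite{FI}.

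(b) System (\ref{two}) is completely null-controllable in any time if $a_{21}\ge c>0$ a.e., or $a_{21}\le-c<0$ a.e., on a nonempty open subset of the control region \cite{GT}.

\begin{theorem}\label{Tmain}
Let the component $z$ of (\ref{two}) be null-controllable on $[0,T]$ from $\omega$. Then, for every $\varepsilon>0$, system (\ref{two}) is completely null-controllable on $[0,T+\varepsilon]$ from $\omega_\varepsilon$.

If, in addition, $\partial\omega$ is a null set and $a_{21}$ is localized in every connected component of $\Omega\setminus\overline\omega$, then $\omega_\varepsilon$ can be replaced by $\omega$.
\end{theorem}

\begin{proof}
Let $V_0$ be the union of the connected components of $\Omega\setminus\overline\omega$ in which $a_{21}=0$ a.e. There are two cases.

1) Some trajectory with $z(T)=0$ has $y(T)\not\equiv0$ in a connected component $V$ not contained in $V_0$. By Theorem \ref{Tloc}, $a_{21}\ne0$ a.e. in $V$. By Lemma \ref{Lexp}, the open set $\{x\in V:y(T,x)\ne0\}$ has full measure in $V$. On this set, by (\ref{zeta}), $a_{21}$ agrees a.e. with the continuous function $-\zeta(0,\cdot)/y(T)$. Since $\Omega$ is connected, $V\cap\omega_\varepsilon\ne\varnothing$. Hence $\omega_\varepsilon$ contains a ball on which the hypothesis of (b) holds, and we are done.

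2) Every trajectory with $z(T)=0$ has $y(T)=0$ outside $V_0\cup\overline\omega$. Take $\chi_0\in C^\infty(\R^d)$ equal to $0$ near $\overline\omega$ and to $1$ near $\overline\Omega\setminus\{\dist(\cdot,\omega)<\varepsilon\}$. Put $\chi=1_{V_0}\chi_0$. This function is smooth in $\Omega$, its derivatives are bounded and vanish outside $\omega_\varepsilon$, and $a_{21}\chi=0$.

Given $Y^0$, choose a control on $[0,T]$ for which $z(T)=0$. The function $w=(1-\chi)y(T)$ vanishes outside $\omega_\varepsilon$. Let $T'=T+\varepsilon/2$. By (a) there is a solution of $\tilde y_t=\Delta\tilde y+a_{11}\tilde y+1_\omega\tilde u$ on $[T,T']$ with $\tilde y(T)=y(T)$ and $\tilde y(T')=0$. The pair $(\chi\tilde y,0)$ solves (\ref{two}) on $[T,T']$ with the control $-2\nabla\chi\cdot\nabla\tilde y-\tilde y\Delta\chi$, which acts in $\omega_\varepsilon$.

Let $S(t)$ be the semigroup of (\ref{two}) and let $B=(1,0)^{\top}$. We have found, for each $Y^0$, functions $u\in L^2((0,T')\times\omega_\varepsilon)$ and $w\in L^2(\omega_\varepsilon)$ with
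\[
S(T')Y^0+\int_0^{T'}S(T'-t)Bu(t)\,dt-S(\varepsilon/2)Bw=0 .
\]
The last term is an impulse at time $T$, which we remove by averaging. By Douglas' range inclusion lemma \cite{Do}, for all $\Phi\in L^2(\Omega)^2$,
\[
\|S(T')^*\Phi\|^2\le C\int_0^{T'}\|B^*S(t)^*\Phi\|^2_{L^2(\omega_\varepsilon)}dt+C\|B^*S(\varepsilon/2)^*\Phi\|^2_{L^2(\omega_\varepsilon)} .
\]
Replace $\Phi$ by $S(\sigma)^*\Phi$ and integrate over $0<\sigma<\varepsilon/2$. Since $\|S(T+\varepsilon)^*\Phi\|\le C\|S(T'+\sigma)^*\Phi\|$, we obtain
\[
\|S(T+\varepsilon)^*\Phi\|^2\le C_\varepsilon\int_0^{T+\varepsilon}\|B^*S(t)^*\Phi\|^2_{L^2(\omega_\varepsilon)}dt .
\]
This inequality is equivalent to complete null-controllability on $[0,T+\varepsilon]$ from $\omega_\varepsilon$.

Under the additional assumptions, Theorem \ref{Tloc} shows that $z(T)=0$ implies $y(T)=0$ a.e. outside $\omega$. The argument of case 2) then applies with $\chi=0$ and with $\omega$ in place of $\omega_\varepsilon$.
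\end{proof}

For the component $y$ some condition on the coupling is needed, as (\ref{tri}) with constant $\alpha$ shows \cite{ACD,Sh}.

\begin{theorem}\label{Tdirect}
Let $\Omega\setminus\overline\omega\ne\varnothing$.
\begin{enumerate}
\item Suppose that $a_{21}=0$ and that $a_{12}$ is localized in some connected component of $\Omega\setminus\overline\omega$. Then a control with $y(T)=0$ exists if and only if $z(0)=0$.
\item Suppose that $a_{21}$ is continuous and that $a_{12}$ is localized in every connected component of $\Omega\setminus\overline\omega$. If $y$ is null-controllable on $[0,T]$ from $\omega$, then (\ref{two}) is completely null-controllable on $[0,T]$ from every $\omega_\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem \ref{Tloc} with the roles of $y$ and $z$ exchanged.

(1) If $y(T)=0$, then $z(T)$ vanishes in an open set. As $z$ solves a scalar equation in $\Omega$, Lemma \ref{Lext} gives $z(T)=0$. The self-adjoint semigroup of this equation is injective, so $z(0)=0$. The converse is (a).

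(2) If $a_{21}\not\equiv0$ in $\omega_\varepsilon$, apply (b). Otherwise $z$ solves a scalar equation in $\omega_\varepsilon$. If $y(T)=0$, then $z(T)=0$ in $\Omega\setminus\overline\omega$. This open set meets every connected component of $\omega_\varepsilon$, because $\Omega$ is connected. By Lemma \ref{Lext}, $z(T)=0$ in $\omega_\varepsilon$ too.
\end{proof}

\subsection{Boundary control}

Trajectories of (\ref{bdry}) are local solutions in all of $\Omega$. So Theorem \ref{Tloc} applies directly, and no enlargement is needed.

\begin{corollary}\label{Cb}
In (\ref{bdry}) let $PY=z$, and let the block $Q$ be localized in $\Omega$ and satisfy (\ref{H}). For any $B$, $\Gamma$, $T$ and $Y^0$, a control gives $PY(T)=0$ if and only if it gives $Y(T)=0$. In particular, partial and complete null-controllability on $[0,T]$ are equivalent and have the same cost.
\end{corollary}

\subsection{Systems of arbitrary size}

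Without (\ref{H}), localization is not enough (see Example 2). The conclusion nevertheless holds for generic coefficients, and then for all outputs at once.

Fix a set $\mathcal P\subset\{1,\dots,n\}^2$ containing the diagonal. Let $\mathcal A$ be the Fr\'echet space of smooth matrices on $\Omega$, bounded with all their derivatives, such that $a_{ij}=0$ for $(i,j)\notin\mathcal P$. We say that $j$ \emph{feeds} $i$ if there is a chain $i=i_0,\dots,i_k=j$ with all $(i_l,i_{l+1})\in\mathcal P$. Let $J(P)$ be the set of indices that feed the index of some nonzero column of $P$. The equations for the components $Y_j$, $j\in J(P)$, form a closed subsystem.

\begin{theorem}\label{Tgen}
There is a residual set of $A\in\mathcal A$ with the following property. For every $P$ and $T$, and every local solution in a connected open set $V\subset\Omega$,
\[
PY(T)=0\ \text{in }V\quad\Longleftrightarrow\quad Y_j(T)=0\ \text{in }V\ \text{for all }j\in J(P).
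\]
For such $A$:
\begin{enumerate}
\item system (\ref{bdry}) is partially null-controllable on $[0,T]$ if and only if its subsystem $J(P)$ is completely null-controllable on $[0,T]$;
\item if $\Omega\setminus\overline\omega\ne\varnothing$ and (\ref{dist}) is partially null-controllable, then each $j\in J(P)$ is fed by the index of a nonzero row of $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $(i,j)\in\mathcal P$, an integer $N$, and a ball $\BB_r(x_0)$ with rational center $x_0\in\Omega$ and rational radius $r<\dist(x_0,\partial\Omega)$. Let $\mathcal F$ be the set of $A\in\mathcal A$ for which there are a vector $c\in\R^n$ and a solution $U$ of (\ref{ell}) in this ball such that
\[
c_i=1,\qquad |c|\le N,\qquad |U|\le N,\qquad U_j\ge1,\qquad c\cdot U(0,\cdot)=0 .
\]
By elliptic compactness $\mathcal F$ is closed. We show that it has no interior point.

Given $A$, let $A^\lambda$ be obtained by adding $\lambda^{-k}\cos\lambda x_1$ to $a_{ij}$. Any prescribed neighborhood of $A$ contains $A^\lambda$ for all large $\lambda$, provided $k$ is fixed large enough. Suppose that these $A^\lambda$ belong to $\mathcal F$, with corresponding $c$ and $U$ depending on $\lambda$.

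The matrices $A^\lambda$ are bounded in $C^k$. By interior regularity, $U$, $\partial_sU$ and $\partial_s^2U$ are bounded in $C^{k+1}(\BB_{r/2}(x_0))$, since they all solve the same system. On $s=0$ we have $c\cdot\Delta U=0$, so the system gives
\[
\lambda^{-k}\cos\lambda x_1=-\frac{c\cdot(\partial_s^2U+AU)}{U_j}\,(0,x).
\]
As $\lambda\to\infty$, the right side is bounded in $C^{k+1}$ and the left side is not. Hence $\mathcal F$ is nowhere dense.

Let $A$ lie outside all these countably many sets. Suppose that $c\cdot Y(T)=0$ in $V$, that $c_i\ne0$ and that $(i,j)\in\mathcal P$. Then $Y_j(T)=0$ in $V$, since otherwise a multiple of the extension from Lemma \ref{Lext} would place $A$ in one of the sets $\mathcal F$. Apply this first to the rows of $P$, with $j=i$, and then repeatedly to coordinate vectors. We obtain $Y_j(T)=0$ for all $j\in J(P)$. The converse is clear, and (1) follows.

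If (2) failed for some $j$, the indices feeding $j$ would form a closed subsystem without control. For every initial state, its solution would vanish at time $T$ in $\Omega\setminus\overline\omega$, and hence in $\Omega$ by Lemma \ref{Lext}. But an analytic semigroup on a nonzero space cannot vanish at a finite time.
\end{proof}

In particular, the rank condition of \cite{ACD} is unstable. System (\ref{tri}) with $\alpha=1$ satisfies it, but if $\Omega\setminus\overline\omega\ne\varnothing$, then $y$ ceases to be null-controllable under arbitrarily small smooth triangular perturbations.

\subsection{Example 1}

Consider the cascade with a scalar control
\[
\begin{cases}
y_t=y_{xx},\qquad z_t=z_{xx}+q(x)y,& 0<x<\pi,\\
y(t,0)=u(t),\qquad y(t,\pi)=z(t,0)=z(t,\pi)=0,
\end{cases}
\]
where $q\in L^\infty(0,\pi)$. Assume that the numbers $I_k=\frac2\pi\int_0^\pi q(x)\sin^2kx\,dx$, $k\ge1$, are all nonzero, and put
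\[
T_0=\limsup_{k\to\infty}\frac{-\log|I_k|}{k^2}.
\]
By \cite{ABGT}, the system is completely null-controllable if $T>T_0$ and is not if $T<T_0$.

Suppose that $q-c$ is localized for some constant $c$. By Remark \ref{Rc}, the component $z$ alone is null-controllable if $T>T_0$ and is not if $T<T_0$.

For instance, let $q=1_{(0,a)}-a/\pi$ with $a/\pi\in(0,1)$ irrational. Then $I_k=-\sin(2ka)/(2\pi k)$, and $T_0=\infty$ if $a/\pi$ is approximated fast enough by rationals. In that case $z$ is not null-controllable in any time.

\subsection{Example 2}

We show that localization, condition (\ref{H}) and assumption (I) cannot be omitted from Theorem \ref{Tloc}.

1) The pair $y=1$, $z=t-T$ solves $y_t=\Delta y$, $z_t=\Delta z+y$. Here the coupling is not localized.

2) Let $0\ne w\in C_c^\infty(V)$ and $q_1=-\Delta w$. Let $q_2\not\equiv0$ be bounded, with $q_2w=0$. Then $(y_1,y_2,z)=(1,w,0)$ solves
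\[
\partial_ty_1=\Delta y_1,\qquad \partial_ty_2=\Delta y_2+q_1y_1,\qquad z_t=\Delta z+q_2y_2 .
\]
The block $Q=(0,q_2)$ is localized but violates (\ref{H}).

3) Consider $y_t=\beta y_{xx}$, $z_t=z_{xx}+qy$ in $(-1,1)$. Put $c_k=6!/(6-2k)!$ and, for $\re\gamma>0$,
\[
y=\sum_{k=0}^3\beta^kc_kx^{6-2k}\frac{(t-T)^k}{k!},\qquad
z=\re\sum_{k=1}^3b_kx_+^{\gamma+8-2k}\frac{(t-T)^k}{k!},\qquad q=\re x_+^\gamma .
\]
Here $b_1=1$ and $b_{k+1}=(\gamma+8-2k)(\gamma+7-2k)b_k+\beta^kc_k$. The system is satisfied if $b_4=0$. With $\gamma=\sqrt\beta\,w$ and $\beta\to\infty$,
\[
\beta^{-3}b_4\to w^6+30w^4+360w^2+720 .
\]
As a cubic in $w^2$, the limit has a positive derivative on the real line, so it has nonreal roots. The limit therefore has a root with $\re w>0$. Hence for large $\beta$ the equation $b_4=0$ has a root with $\re\gamma>0$. The coupling $q$ is then continuous and localized, and $z(T)=0$, but $y(T)=x^6$.

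\section{Conclusion}

For two heat equations satisfying (I) and (II), with one distributed control, the indirectly controlled component is as hard to steer to zero as the whole state, up to an arbitrarily small enlargement of the time and of the control region. Under boundary control the two problems have the same solutions if the coupling is localized. For generic smooth systems of any size the same is true of an output and the subsystem that feeds it. The positive results of \cite{ACD,Sh} for couplings that are constant or analytic in space thus describe exceptional situations.

These theorems reduce partial null-controllability to complete null-controllability; they do not decide the latter. We do not know whether the enlargements in Theorem \ref{Tmain} can always be avoided. For unequal diffusion coefficients the local theorem can fail, and we leave open whether Theorem \ref{Tmain} remains true.

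\end{document}
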